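# Recoverable and Frozen Frequencies of Trained Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** At random parameters, the variance of a Fourier coefficient of a quantum Fourier model is set by the redundancy of its frequency, and it is often exponentially small. Whether such a coefficient stays small during training has remained open. We settle this question for fully expressive, Haar-initialized layers trained by gradient flow, for every Hamiltonian encoding and polynomially many layers. The deciding quantity is the *pinned redundancy*: the largest probability of generating the frequency when one eigenvalue in the spectrum tree is chosen freely and all others are random. A target frequency is recovered in polynomial training time exactly when its pinned redundancy is inverse polynomial, even if its redundancy is exponentially small. We also prove a global convergence theorem and find the sharp exponent of the learning time for one layer, where Pauli encoding has a transition at half its bandwidth. Finally, in deep Pauli models with polynomially many parameters, we show that high frequencies stay frozen for an exponentially long time.

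## 1 Introduction

A parameterized quantum circuit that encodes its input by Hamiltonian evolution outputs a Fourier series [2]. Mhiri et al. [1] showed that the encoding constrains the coefficients of this series as well as its frequencies. For random trainable layers, the variance of a coefficient is governed by the *redundancy* of its frequency, the number of ways to build it from encoding eigenvalues. They called exponentially small variance *vanishing expressivity*.

Such a statement describes an untrained model. It matters for learning only if a vanishing coefficient is also hard to reach by training. Ref. [1] supports this expectation numerically and leaves a proof open. It also proposes to dequantize the model by sampling frequencies according to their redundancy, on the assumption that training preserves the initial spectral profile.

In this work, we determine when vanishing expressivity survives training. The redundancy controls the gradient at initialization. However, training can leave a flat region along directions of negative curvature, in a time that depends only logarithmically on the initial signal. We show that this curvature is controlled by a different statistic of the spectrum tree, the pinned redundancy. It yields necessary and sufficient conditions for learning.

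The two statistics can differ exponentially. For one layer of Pauli encoding on $n$ qubits, the redundancy is inverse polynomial only up to frequency $O(\sqrt{n\log n})$. Nevertheless, every frequency up to $n/2$ is learned in polynomial time, while frequency $0.51n$ takes exponential time.

Section 2 defines the model, its training and the pinned redundancy. Section 3 states the results. Section 4 applies them to common encodings and explains their limits, and Section 5 concludes. All proofs are in the appendices.

### Related Work

Frequency profiles at random parameters have been studied further in [5–7]. The work closest to our question is that of Duffy and Jastrzebski [8], who bound the gradient of each Fourier component of the loss in terms of its redundancy and observe a spectral bias numerically. Lu et al. [9] give a frequency principle for quantum and classical networks. Poppel et al. [10] show for small circuits that redundancy alone does not predict whether training succeeds. Sulimov and Lehmann [11] bound the amplitudes that can be represented when the encoding acts on a fixed product state. To our knowledge, no earlier result gives a necessary and sufficient condition on the encoding for a frequency to be trained.

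Gradient flow on the unitary group appears as an optimizer in [13]. You et al. [12] derive it as the limiting dynamics of a highly overparameterized ansatz and show that it is not kernel regression. Dequantization by random Fourier features, and conditions for avoiding it, are studied in [3, 4, 14].

Our proofs use several known ideas. The saddle-escape argument is that of Jin et al. [15]. Obtaining negative curvature from a convex relaxation goes back to Burer and Monteiro [16]. Bai and Lee [17] used second-order terms to go beyond the tangent kernel of classical networks. Our bound on the curvature is a finite-dimensional relative of the Haagerup–Buchholz inequality [18], and its proof uses the matrix concentration theorem of [19].

## 2 Framework

### 2.1 Quantum Fourier model and training

Let $d=2^n$. We consider the model

$$f(x,\theta)=\langle 0|U^\dagger OU|0\rangle=\sum_{\omega\in\Omega}c_\omega(\theta)e^{i\omega\cdot x},\qquad U=W^{L+1}S^L(x)W^L\cdots S^1(x)W^1 .$$

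The encoding layers are $S^l(x)=\operatorname{diag}_j(e^{-i\lambda^l_j\cdot x})$, with arbitrary $\lambda^l_j\in\mathbb R^D$. As in [1], this covers all Hamiltonian encodings whose generators commute within a layer. The observable is Hermitian with $O^2=I$ and $\operatorname{Tr}O=0$, for example a non-identity Pauli string.

The trainable layers are fully expressive: $\theta=(W^1,\dots,W^{L+1})$ ranges over $U(d)^{L+1}$, equipped with the Hilbert–Schmidt metric. The data follow any distribution $\mathcal D$ on $\mathbb R^D\times[-1,1]$, which may be an empirical one. We write

$$\mathcal L(g)=\tfrac12\mathbb E_{\mathcal D}(g(x)-y)^2,\qquad \mathcal L(\theta)=\mathcal L(f(\cdot,\theta)),\qquad \mathcal L_{\rm null}=\tfrac12\mathbb E_{\mathcal D}\,y^2 .$$

The *plain flow* is $\dot\theta_t=-\nabla\mathcal L(\theta_t)$, started from a Haar-random $\theta_0$. The *perturbed flow* also applies a kick $\theta\mapsto e^{\xi}\theta$ at each time $t=0,1,2,\dots$. The kicks $\xi$ are independent and uniform in the ball of radius $\zeta=d^{-10L}$ of the Lie algebra.

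In the *single-frequency task* for $0\ne\omega\in\Omega\subset\mathbb Z^D$, the input is uniform on $[0,2\pi]^D$ and $y=\cos(\omega\cdot x+\phi)$.

The letters $c,C$ denote positive absolute constants, and $P$ denotes a factor of the form $(2nL)^C$. Their values may change between occurrences. **Throughout, we assume $d\ge(2nL)^{C_0}$ for a sufficiently large absolute constant $C_0$.** This allows $L=\operatorname{poly}(n)$, and also deep circuits with $n=\Theta(\log L)$.

### 2.2 Pinned redundancy

A frequency is generated by two paths in the spectrum tree, that is, by $2L$ choices of eigenvalue. For $l\le L$, put $\nu^l_j=-\lambda^l_j$ and $\nu_j^{2L+1-l}=\lambda^l_j$. Choose $j_1,\dots,j_{2L}$ independently and uniformly in $\{1,\dots,d\}$, and let $\Xi=\sum_p\nu^p_{j_p}$. The normalized redundancy of [1] is $\widetilde R(\omega)=\Pr[\Xi=\omega]$.

**Definition 1 (Pinned redundancy).** A *pin* is a pair $\pi=(p,j)$. Its *multiplicity* is the number of $j'$ with $\nu^p_{j'}=\nu^p_j$. We set

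$$R_\pi(\omega)=\Pr[\Xi=\omega\mid j_p=j],\qquad R^*(\omega)=\max_\pi R_\pi(\omega).$$

For a data distribution, let $\hat y(\omega)=\mathbb E_{\mathcal D}[ye^{i\omega\cdot x}]$ and define

$$\widetilde{\mathcal R}=\sum_\omega\widetilde R(\omega)|\hat y(\omega)|^2,\qquad \mathcal R^*=\max_\pi\sum_\omega R_\pi(\omega)|\hat y(\omega)|^2 .$$

Thus one eigenvalue comes for free, however rare it is. We always have $\widetilde{\mathcal R}\le\mathcal R^*\le1$. In the single-frequency task, $\widetilde{\mathcal R}=\widetilde R(\omega)/2$ and $R^*(\omega)/4\le\mathcal R^*\le R^*(\omega)/2$.

**Definition 2 (Pinned class).** Let $k_\pi(x)=\sum_\omega R_\pi(\omega)e^{i\omega\cdot x}$. The class $\mathcal C_m$ consists of all probability mixtures of the functions

$$x\mapsto\operatorname{Re}[z\,k_\pi(x-x')],$$

where $|z|\le1$, $x'\in\mathbb R^D$, and $\pi$ has multiplicity at least $m$.

## 3 Main Results

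### 3.1 Arbitrary encodings

Our first theorem determines, up to a polynomial relation, how long the model stays close to the zero function.

**Theorem 1 (Training dichotomy).** *Consider any encoding and any data distribution, and let*

$$b=\max\{(\mathcal R^*)^{1/2},\ \widetilde{\mathcal R}^{1/4},\ d^{-1/8}\}\le(\mathcal R^*)^{1/4}+d^{-1/8}.$$

*For both the plain and the perturbed flow, each of the following holds with probability at least $0.9$.*

1. *For all $t\le 1/(Pb)$, we have $\sum_\omega|c_\omega(\theta_t)|^2\le Pb^2$.*
2. *If $\mathcal R^*\ge d^{-1/7}$, then $\mathcal L(\theta_t)\le\mathcal L_{\rm null}-(\mathcal R^*)^3/P$ at time $t=P/\mathcal R^*$.*

For a single frequency, this answers the reachability question of [1] in our setting.

**Corollary 1 (Recoverable and frozen frequencies).** *Let $L\le\operatorname{poly}(n)$ and run the plain flow on the single-frequency task. With probability at least $0.9$:*

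- *If $R^*(\omega)\ge1/\operatorname{poly}(n)$, then $|c_\omega(\theta_t)|\ge1/\operatorname{poly}(n)$ from some polynomial time onward.*
- *If $R^*(\omega)$ is superpolynomially small, then $|c_\omega(\theta_t)|$ stays superpolynomially small for a superpolynomial time. The same holds with "exponential" in place of "superpolynomial".*

### 3.2 Convergence to the pinned class

The next theorem goes beyond the first decrease of the loss. Although the problem is not convex, training competes with the whole pinned class.

**Theorem 2 (Global convergence).** *Let $0<\varepsilon<1$, let $m\ge(2nL/\varepsilon)^{C_0}$, and fix $g\in\mathcal C_m$. For any data distribution, with probability at least $0.9$, the perturbed flow satisfies*

$$\mathcal L(\theta_T)\le\mathcal L(g)+\varepsilon\qquad\text{at }T=P\varepsilon^{-4}.$$

The multiplicity condition can always be met by adding $O(\log(nL/\varepsilon))$ qubits on which the encoding acts trivially. This changes none of $\Omega$, $\widetilde R$ and $R^*$.

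For an integer spectrum, averaging over a uniform $x'$ with $z=e^{i(\omega\cdot x'+\phi)}$ gives the function $R_\pi(\omega)\cos(\omega\cdot x+\phi)$. With the extra qubits, the model therefore fits in polynomial time every target

$$\sum_\omega a_\omega\cos(\omega\cdot x+\phi_\omega)\qquad\text{with}\qquad\sum_\omega\frac{|a_\omega|}{R^*(\omega)}\le1. \tag{1}$$

### 3.3 A single encoding layer

For $L=1$, we obtain the sharp exponent of the learning time. The target has full amplitude, and no extra qubits are needed.

**Theorem 3 (Sharp learning time).** *Let $L=1$, and let the encoding have $K$ distinct eigenvalues. Let $0<\varepsilon<1$ and $d\ge(2nK/\varepsilon)^{C_0}$. Consider the single-frequency task with $R^*(\omega)\ge d^{-1/4}$. For $Q=(2nK/\varepsilon)^C$, with probability at least $0.9$, the perturbed flow satisfies*

$$|c_\omega(\theta_t)|^2\le QR^*(\omega)\quad\text{for }t\le\frac{1}{Q\sqrt{R^*(\omega)}},\qquad\qquad \mathcal L(\theta_t)\le\varepsilon\quad\text{at }t=\frac{Q}{\sqrt{R^*(\omega)}} .$$

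For a spectrum of polynomial size, the learning time is thus $R^*(\omega)^{-1/2}$ up to polynomial factors. Since $\widetilde R(\omega)\le KR^*(\omega)^2$, this is at most about the fourth root of the time $1/\widetilde R(\omega)$ suggested by the redundancy kernel.

### 3.4 Deep circuits with Pauli encoding

When $n=\Theta(\log L)$, the model has $\operatorname{poly}(L)$ parameters and output variance $1/\operatorname{poly}(L)$. Theorem 1 then gives only a polynomial lower bound on the training time, because $b\ge d^{-1/8}$. For Pauli encoding, where $D=1$ and $S^l(x)=\exp(-\frac{ix}{2}\sum_kZ_k)$, we remove this restriction.

**Theorem 4 (Exponential persistence).** *There is an absolute constant $\kappa_0>0$ with the following property. Use Pauli encoding and uniform inputs, and let $1\le\omega\le\kappa_0nL$ be an integer. Suppose that $\hat y(\nu)=0$ for all integers $|\nu|<\omega$. For either flow, with probability at least $0.9$,*

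$$|c_\nu(\theta_t)|\le\sqrt{d\,\widetilde R(\omega)}\qquad\text{for all }|\nu|\ge\omega\text{ and all }t\le\frac1{\sqrt{d\,\widetilde R(\omega)}} .$$

Here $\widetilde R(\omega)\le e^{-\omega^2/(nL)}$. For $\omega=\lfloor\kappa_0nL\rfloor$, a model of polynomial size can represent $\cos(\omega x)$ exactly, yet needs time $e^{\Omega(nL)}$ to learn it, even with exact gradients. In this regime, the expectation of [1] is correct. This agrees with Theorem 1, since $\widetilde R\le R^*\le d\,\widetilde R$ and $d$ is now polynomial.

## 4 Discussing the constraints on trained models

### 4.1 Common encodings

*Pauli encoding.* Put $N'=(2L-1)n$ and $\omega_+=\max\{|\omega|-n/2,0\}$. A pin contributes up to $n/2$ to the frequency, and the remaining contribution is a centered binomial variable with $N'$ trials. Standard binomial estimates give, for $\omega\in\Omega$,

$$\frac{e^{-4\omega_+^2/N'}}{N'+1}\le R^*(\omega)\le e^{-2\omega_+^2/N'} .$$

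For $L\le\operatorname{poly}(n)$, the recoverable frequencies are therefore exactly those with

$$|\omega|\le \frac n2+O\big(\sqrt{nL\log n}\big).$$

The redundancy predicts only the second term. For $L=1$ and $n/2\le\omega\le3n/4$, Theorem 3 gives the learning time $\big(2^n/\binom n\omega\big)^{1/2}$, up to polynomial factors.

*Exponential and Golomb encodings* [22]. If some layer has distinct eigenvalues, at least one of its two indices is unpinned, so $R^*(\omega)\le1/d$ for every $\omega$. For an integer spectrum and uniform inputs, Parseval's identity then gives $\mathcal R^*\le1/d$. These models stay frozen for time $2^{n/8}/P$ on every target.

*Controlled encoding.* Let $L=1$ and $H=|1\rangle\langle1|\otimes H'$, where $H'$ acts on $r$ qubits and has eigenvalues $1,\dots,2^r$. Half of the eigenvalues of $H$ are zero. Hence every $1\le\omega\le2^r$ has

$$\widetilde R(\omega)\le2^{-r-1},\qquad R^*(\omega)=\tfrac12 .$$

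One control qubit makes exponentially many frequencies recoverable, although all their redundancies remain exponentially small.

### 4.2 Impact on dequantization

The trained model need not inherit the redundancy profile. By Theorem 2, the controlled encoding with a few extra qubits fits $\frac12\cos(\omega x)$ in polynomial time for each $\omega\le2^r$. A sample of $s$ frequencies from $\widetilde R$ contains $\pm\omega$ with probability at most $s2^{-r}$. Otherwise, for uniform inputs, the resulting surrogate is orthogonal to the target. Every other fixed distribution on $\Omega$ fails in the same way for some $\omega$.

### 4.3 Limitations of the framework

Our times are times of the gradient flow, not gate or shot counts. Each layer has $4^n$ parameters and gradients are exact, so the positive results do not give an efficient quantum algorithm for large $n$. The proofs use Haar initialization and a balanced $\pm1$ observable. They do not cover general 2-designs, shallow ansätze or low-rank observables.

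The exponents in Theorem 1 do not match in general. Also, our lower bounds concern targets with no easily learned component. They do not exclude that fitting an easy component helps to reach a hard one.

## 5 Conclusion

For fully expressive quantum Fourier models, the redundancy describes the initial model, while the pinned redundancy decides which frequencies can be trained. Both are determined by the encoding alone. They agree up to polynomial factors in narrow, deep circuits and can differ exponentially in wide ones. It remains open to find the corresponding quantity for shallow local circuits, and to describe targets that must be learned in several stages.

## A Appendix: Preliminaries

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $\operatorname{tr}=\operatorname{Tr}/d$. Tangent vectors carry the Hilbert–Schmidt norm. The symbol $\mathbb E$ averages over the random matrices. We apply Markov's inequality with constants large enough that the total failure probability in each proof is below $0.05$.

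### A.1 The model as a product

Put $\psi=W^1|0\rangle$, $M=W^{L+1\dagger}OW^{L+1}$ and $T_p(x)=\operatorname{diag}_j(e^{i\nu^p_j\cdot x})$. Then

$$f=A_{2L}T_{2L}A_{2L-1}\cdots A_1T_1A_0, \tag{A1}$$

where $A_0=\psi$, $A_l=W^{l+1}$ for $0<l<L$, $A_L=M$, and $A_{2L-l}=A_l^\dagger$. For an interval $I=[p,q]$, define

$$V_I=T_qA_{q-1}\cdots A_pT_p,\qquad k_I=\prod_{s\in I}\operatorname{tr}T_s .$$

We call $I$ *one-sided* if it does not contain both $L$ and $L+1$. The matrices $A_s$ inside a one-sided $V_I$ are independent and Haar distributed.

The matrix $B=V_{[1,2L]}$ is a traceless Hermitian involution, and $f=\psi^\dagger B\psi$. Averaging over $\psi$, and using Parseval's identity for the mean over $x$, we get

$$\mathbb E f(x,\theta_0)^2=\mathbb E\sum_\omega|c_\omega(\theta_0)|^2=\frac1{d+1}. \tag{A2}$$

If $\theta$ is at distance $u$ from $\theta_0$ and $\Delta_p=A_p(\theta)-A_p(\theta_0)$, telescoping gives

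$$|f(x,\theta)-f(x,\theta_0)|,\ \ \|B(x,\theta)-B(x,\theta_0)\|_2\ \le\ \sum_p\|\Delta_p\|_2\ \le\ C\sqrt L\,u. \tag{A3}$$

### A.2 Random matrix tools

**Poincaré inequality** [20]. Smooth functions $F$ on a product of copies of $U(d)$ satisfy $\operatorname{Var}F\le(C/d)\,\mathbb E\|\nabla F\|^2$.

**Matrix concentration** [19, Corollary 2.2 and Lemma 2.5]. Let $X$ be a centered Gaussian matrix with both dimensions at most $d'$. Put $\sigma^2=\max\{\|\mathbb EXX^\dagger\|,\|\mathbb EX^\dagger X\|\}$ and $v^2=\sup_{\|Z\|_2\le1}\mathbb E|\operatorname{Tr}XZ|^2$. Then

$$\mathbb E\|X\|\le C\big(\sigma+v\log^{3/2}d'\big). \tag{A4}$$

**Gaussian comparison.** Let $A$ be a Haar unitary and $G$ a complex Ginibre matrix, or let $A=M$ and $G$ be a GUE matrix. In both cases, the entries of $G$ have variance $1/d$. For every linear map $\Phi$ and $k\ge1$,

$$\mathbb E\|\Phi(A)\|^k\le C^k\,\mathbb E\|\Phi(G)\|^k. \tag{A5}$$

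To see this, take $A$ to be the polar factor of $G$ in the first case. In the second, let $A$ equal $+1$ on the upper half of the eigenvectors of $G$ and $-1$ on the lower half. Unitary invariance gives $\mathbb E[G\mid A]=c_dA$. The constants $c_d>0$ are bounded below, by the quarter-circle and semicircle laws. Jensen's inequality gives (A5).

We write $a\approx a'$ when $\mathbb E|a-a'|\le CL/\sqrt d$. Consider a normalized trace, or a matrix element between unit vectors, of a product of unitaries. If one Haar matrix occurs in it at most six times, the Poincaré inequality lets us average over that matrix at an expected cost $C/\sqrt d$. The averages we need are

$$\mathbb E[W^\dagger ZW]=(\operatorname{tr}Z)I,\qquad \mathbb E[MZM]=\frac{d^2(\operatorname{tr}Z)I-Z}{d^2-1}.$$

**Lemma 1.** *For all $I,x,x'$, we have $\operatorname{tr}[V_I(x')^\dagger V_I(x)]\approx k_I(x-x')$.*

*Proof.* If $I=[p,q]$ is one-sided, averaging over $A_{q-1}$ extracts the factor $\operatorname{tr}T_q(x-x')$ and leaves the same expression for $[p,q-1]$. We repeat this at most $L$ times. Otherwise, we first average over $M$. Up to $O(d^{-2})$, this gives the product of two one-sided expressions. ∎

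### A.3 Two facts about the flow

Along the plain flow, $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$. The Cauchy–Schwarz inequality gives

$$\operatorname{dist}(\theta_s,\theta_t)^2\le(t-s)\big(\mathcal L(\theta_s)-\mathcal L(\theta_t)\big). \tag{A6}$$

In the coordinates $X\mapsto e^X\theta$, with $\|X\|_2\le1$, the first three derivatives of $\mathcal L$ are bounded by $\beta=CL^2$. Up to time $d$, all kicks together change the position and the loss by at most $d^{-7}$. Outside Appendix B.4, all times are at most $d$ and all thresholds exceed $d^{-2}$. We therefore use (A6) and the monotonicity of the loss for both flows, absorbing the kicks into constants.

Let $h(\theta)$ be the least eigenvalue of the Hessian of $\mathcal L$. At integer times, $\theta_t$ denotes the point before the kick.

**Lemma 2 (Escape, after [15]).** *Let $d^{-1/2}\le\gamma\le1$, let $\tau=\lceil CnL/\gamma\rceil$, and let $t$ be an integer. Conditionally on the trajectory up to time $t$, with probability at least $1-d^{-2}$, the perturbed flow satisfies one of the following on $[t,t+\tau]$:*

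*(a) The loss decreases by at least $\gamma^3/P$.*

*(b) We have $h(\theta_t)>-\gamma$, and some point of the trajectory has $\|\nabla\mathcal L\|\le\gamma$ and $h\ge-2\gamma$.*

*The same holds if all kicks after time $t$ are omitted.*

*Proof.* Let $s=c/(\beta\tau)$. If the loss decreases by less than $s^2/(2\tau)$, then (A6) keeps the trajectory in the ball of radius $s$ around $\theta_t$. In that case, $h$ changes by at most $C\beta s\le\gamma$, and the mean squared gradient is at most $s^2/\tau^2\le\gamma^2$. Since $s^2/(2\tau)\ge\gamma^3/P$, it remains to show that staying in the ball is unlikely when $h(\theta_t)\le-\gamma$.

Let $\mathcal H$ be minus the Hessian at $\theta_t$, with top eigenvalue $\gamma'\ge\gamma$ and eigenvector $e$. In exponential coordinates, the vector field has derivative $\mathcal H+O(\beta s)$ on the ball. A later kick acts by $X\mapsto\log(e^\xi e^X)$, whose derivative is $I+O(\zeta)$. These constants do not depend on $d$, because the Hilbert–Schmidt norm is submultiplicative.

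Fix the later kicks. Suppose that two values of the first kick differ by a vector $w_0$ parallel to $e$, and that both trajectories stay in the ball. By Duhamel's formula and Grönwall's inequality, their difference satisfies

$$\|w_\tau-e^{\gamma'\tau}w_0\|\le\big(e^{C(\beta s+\zeta)\tau}-1\big)e^{\gamma'\tau}\|w_0\|\le\tfrac12e^{\gamma'\tau}\|w_0\| .$$

Hence $\|w_0\|\le4se^{-\gamma\tau}$. The first kicks that stay in the ball thus form a set of width at most $4e^{-\gamma\tau}$ on every line parallel to $e$. In dimension $(L+1)d^2$, such a set has probability at most $4d\sqrt{L+1}\,e^{-\gamma\tau}/\zeta\le d^{-2}$. ∎

## B Appendix: Proofs

### B.1 Small pinned redundancy freezes the model

For a set $J$ of positions, define the unit vector

$$\chi_J(x)=\bigotimes_{p\in J}d^{-1/2}\big(e^{i\nu^p_j\cdot x}\big)_{j\le d}.$$

It satisfies $\chi_J(x')^\dagger\chi_J(x)=k_J(x-x')$. The next lemma is the main estimate. We split products in half, which keeps the dependence on $L$ polynomial.

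**Lemma 3.** *Let $I,J,J'$ partition $\{1,\dots,2L\}$, where $I$ is a nonempty interval. Then*

$$X=\mathbb E_{\mathcal D}\big[y\,\chi_J(x)\chi_{J'}(x)^T\otimes V_I(x)\big]\qquad\text{satisfies}\qquad\mathbb E\|X\|\le P\big(\sqrt{\mathcal R^*}+d^{-1/4}\big).$$

*Proof.* If $I=\{p\}$, then $X$ is block diagonal, with one block for each pin $\pi=(p,j)$. The squared Hilbert–Schmidt norm of this block is $\sum_\omega R_\pi(\omega)|\hat y(\omega)|^2$. Hence $\|X\|\le\sqrt{\mathcal R^*}$.

Otherwise, write $V_I=V_{I_2}AV_{I_1}$. We choose $A=M$ if $M$ occurs in $V_I$, and a middle factor if it does not. In both cases, $A$ is independent of the pair $(V_{I_1},V_{I_2})$. Condition on this pair and use (A5) to replace $A$ by a Gaussian matrix $G$. Call the result $X(G)$.

Since $\|X(Z)\|_2\le\|Z\|_2$ for all $Z$, we have $v\le d^{-1/2}$ in (A4). To bound $\sigma$, we use $\mathbb E[GZG^\dagger]=(\operatorname{tr}Z)I$, which gives

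$$\mathbb E_GX(G)X(G)^\dagger=\mathbb E_{\mathcal D\times\mathcal D}\Big[yy'\,k_{J'}(x-x')\operatorname{tr}\big[V_{I_1}(x)V_{I_1}(x')^\dagger\big]\ \chi_J(x)\chi_J(x')^\dagger\otimes V_{I_2}(x)V_{I_2}(x')^\dagger\Big].$$

By Lemma 1, replacing the trace by $k_{I_1}(x-x')$ costs $CL/\sqrt d$ in expected operator norm. The resulting matrix is $X_2X_2^\dagger$, where $X_2$ is defined like $X$ from the partition $(I_2,J,J'\cup I_1)$. In the same way, $\mathbb E_GX(G)^\dagger X(G)$ is close to $X_1^\dagger X_1$, where $X_1$ comes from $(I_1,J\cup I_2,J')$.

All dimensions are at most $d^{2L}$, so (A4) yields

$$\mathbb E\|X\|\le C\big(\mathbb E\|X_1\|+\mathbb E\|X_2\|\big)+C(nL)^{3/2}d^{-1/4}.$$

This recursion has depth at most $1+\lceil\log_2L\rceil$, which proves the lemma. ∎

**Proof of Theorem 1, part 1.** At $\theta_0$, write (A1) as $f=\alpha_p^\dagger A_p\beta_p$. Here $\beta_p=V_{[1,p]}\psi$ and $\alpha_p^\dagger=\psi^\dagger V_{[p+1,2L]}$, with $\beta_0=\alpha_{2L}=1$. Averaging over $\psi$ and applying Lemma 1 gives

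$$\beta_p(x')^\dagger\beta_p(x)\approx k_{[1,p]}(x-x'),\qquad\alpha_p(x)^\dagger\alpha_p(x')\approx k_{[p+1,2L]}(x-x'). \tag{B1}$$

We expand $\mathbb E_{\mathcal D}[yf(x,\theta)]$ in the differences $\Delta_p$.

*First order.* The term in $\Delta_p$ is at most $\|\Delta_p\|_2\,\|\mathbb E_{\mathcal D}[y\bar\alpha_p\beta_p^T]\|_2$. By (B1), the square of the second factor is $\approx\widetilde{\mathcal R}$.

*Second order.* For $p<q$, the term in $\Delta_p$ and $\Delta_q$ is at most $\|Y\|\,\|\Delta_p\|_2\|\Delta_q\|_2$, where

$$Y=\mathbb E_{\mathcal D}\big[y\,\bar\alpha_q\beta_p^T\otimes V_{[p+1,q]}\big].$$

The matrix $YY^\dagger$ depends on $\beta_p$ only through the inner products in (B1). Replacing $\beta_p$ by $\chi_{[1,p]}$ therefore changes $\|Y\|^2$ by at most $CL/\sqrt d$ in expectation. Using $Y^\dagger Y$, we then replace $\bar\alpha_q$ by $\chi_{[q+1,2L]}$ at the same cost. Lemma 3 applies to the resulting matrix.

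*Remainder.* We stop the telescoping expansion at the third difference. All other factors, old or new, have operator norm one. The remainder is thus at most $(\sum_p\|\Delta_p\|)^3$.

Now $\mathcal L(\theta_0)-\mathcal L(\theta)\le\mathbb E_{\mathcal D}[y(f-f_0)]+\frac12\mathbb E_{\mathcal D}f_0^2$, where $f_0=f(\cdot,\theta_0)$. By (A2), (A3) and Markov's inequality, with the required probability, every $\theta$ at distance $u$ from $\theta_0$ satisfies

$$\mathcal L(\theta_0)-\mathcal L(\theta)\le P\Big[d^{-1}+\big(\widetilde{\mathcal R}^{1/2}+d^{-1/4}\big)u+\big(\sqrt{\mathcal R^*}+d^{-1/4}\big)u^2+u^3\Big].$$

For $u\le2b$, the right side is at most $Pb^3$. If the trajectory first reaches distance $b$ at time $t$, then (A6) gives $b^2\le tPb^3$, so $t\ge1/(Pb)$. Before that time, (A2), (A3) and Parseval's identity give $\sum_\omega|c_\omega|^2\le Pb^2$. ∎

### B.2 Large pinned redundancy creates negative curvature

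We first show that every function of the pinned class is close to the output of the untrained circuit on a suitable mixed input state.

**Lemma 4.** *For $g\in\mathcal C_m$, there is a matrix $\rho\succeq0$, depending only on the initial $W^2,\dots,W^{L+1}$, such that*

$$\|\rho\|\le2/m,\qquad\operatorname{Tr}\rho\le2,\qquad\operatorname{Tr}\rho\approx1,\qquad\operatorname{Tr}[\rho B(x,\theta_0)]\approx g(x)\ \text{ for every }x .$$

*Proof.* These properties are preserved under mixtures. The pins $(p,j)$ and $(2L+1-p,j)$ have conjugate kernels. We may therefore assume $g(x)=\operatorname{Re}[zk_\pi(x-x')]$, with $|z|=1$, $\pi=(p,j)$ and $p\le L$.

Write $B(x)=Z(x)T_p(x)Y(x)$, where $Z=V_{[p+1,2L]}A_p$ and $Y=A_{p-1}V_{[1,p-1]}$. For $p=1$, we take $Y=I$. For a unit vector $e$ with $T_p(x)e=e^{i\nu_j^p\cdot x}e$, put

$$v=Y(x')^\dagger e,\qquad w=Z(x')e .$$

The vector $v$ does not involve $M$, while $w$ and $B$ are linear in $M$. Thus $v^\dagger w$, $v^\dagger Bv$ and $w^\dagger Bw$ are odd in $M$. Since $M$ and $-M$ have the same law, all three are $\approx0$. Next,

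$$w^\dagger B(x)v=e^\dagger\,Z(x')^\dagger Z(x)\;T_p(x)\;Y(x)Y(x')^\dagger e .$$

We average over $M$, then over $A_p$ if $p<L$, and then over $A_{p-1}$ if $p>1$. After each step, Lemma 1 replaces the resulting trace by a deterministic factor. These factors are $k_{[L+1,2L]}$, $k_{[p+1,L]}$ and $k_{[1,p-1]}$, evaluated at $x-x'$. Hence

$$w^\dagger B(x)v\approx e^{i\nu^p_j\cdot x'}k_\pi(x-x').$$

The vector $\varphi=(ze^{-i\nu^p_j\cdot x'}v+w)/\sqrt2$ then satisfies $\|\varphi\|^2\approx1$ and $\varphi^\dagger B(x)\varphi\approx g(x)$. Let $\rho$ be the average of $\varphi\varphi^\dagger$ over $m$ orthonormal choices of $e$. The linear map $e\mapsto\varphi$ has norm at most $\sqrt2$, which gives the first two bounds. ∎

**Lemma 5.** *Fix any $\theta$, any $\rho\succeq0$ with $\operatorname{Tr}\rho\le2$, and any function $g$ with $|g|\le1$. Put*

$$\delta=\mathbb E_{\mathcal D}[(y-f)(g-f)],$$

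$$\eta=|\operatorname{Tr}\rho-1|+\mathbb E_{\mathcal D}|\operatorname{Tr}\rho B-g|+(\psi^\dagger\rho\psi)^{1/2}+\mathbb E_{\mathcal D}\,\psi^\dagger B\rho B\psi .$$

*If $\delta>C\eta$, then $h(\theta)\le-c\delta$.*

*Proof.* For a unit vector $\varphi$, move $W^1$ along $e^{sX}W^1$, where $X=\varphi\psi^\dagger-\psi\varphi^\dagger$. Then $\|X\|_2\le2$. Up to errors $O(|\varphi^\dagger\psi|)$, we have $X\psi=\varphi$ and $X^2\psi=-\psi$. To the same accuracy,

$$f'=2\operatorname{Re}\psi^\dagger B\varphi,\qquad f''=2\varphi^\dagger B\varphi-2f .$$

Also, $\mathcal L''=\mathbb E_{\mathcal D}[f'^2-(y-f)f'']$. We sum this over the eigenvectors of $\rho$, weighted by their eigenvalues. The sum is at most $-2\delta+C\eta\le-\delta$. The weights add up to at most two, so some direction has $\mathcal L''\le-\delta/2$. ∎

**Proof of Theorem 1, part 2.** Let $\pi$ attain the maximum in $\mathcal R^*$, and set

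$$g(x)=\operatorname{Re}\,\mathbb E_{(x',y')\sim\mathcal D}[y'k_\pi(x-x')].$$

Then $g\in\mathcal C_1$ and $\mathbb E_{\mathcal D}[yg]=\mathcal R^*$. Take $\rho$ from Lemma 4. At $\theta_0$, the vector $\psi$ is independent of $\rho$ and $B$, so $\mathbb E\eta\le CL/\sqrt d$. By (A2), with the required probability, $\delta\ge\mathcal R^*-C/\sqrt d$ and $\mathcal L(\theta_0)\le\mathcal L_{\rm null}+C/\sqrt d$.

Lemma 5 gives $h(\theta_0)\le-c\mathcal R^*$. By Lemma 2, the loss decreases by $(\mathcal R^*)^3/P$ within time $P/\mathcal R^*$. This decrease dominates $C/\sqrt d$, because $\mathcal R^*\ge d^{-1/7}$.

The argument needs only the kick at time zero. That kick preserves the Haar measure, so the conclusion also holds for the plain flow. ∎

**Proof of Corollary 1.** In the single-frequency task, $\mathcal L_{\rm null}-\mathcal L(\theta)\le\mathbb E_{\mathcal D}[yf]\le|c_\omega|$. The first claim follows from part 2 of Theorem 1 and the monotonicity of the loss. The second follows from part 1. ∎

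**Proof of Theorem 2.** Take $\rho$ from Lemma 4 and keep it fixed during training. Note that $\|\rho\|_2\le2/\sqrt m$ and $m\le d$. The loss is at most two, so (A6) keeps $\theta_t$ within distance $C\sqrt T$ of $\theta_0$ for $t\le T$. By (A3), on one event of the required probability, we have for all $t\le T$

$$\eta\le CL/\sqrt d+C\sqrt{LT/m}\le c\varepsilon .$$

Convexity of the squared loss gives $\delta\ge\mathcal L(\theta_t)-\mathcal L(g)$. As long as this gap exceeds $\varepsilon/2$, Lemma 5 gives $h(\theta_t)\le-c\varepsilon$. By Lemma 2, each window of length $CnL/\varepsilon$ then lowers the loss by $\varepsilon^3/P$. There can be at most $2P/\varepsilon^3$ such windows, and their total failure probability is at most $Td^{-2}\le1/d$. The gap therefore falls below $\varepsilon/2$ before time $T$, and it is at most $\varepsilon$ at time $T$. ∎

### B.3 Proof of Theorem 3

Let $\Pi_\lambda$ be the spectral projectors of the encoding. For a vector $\xi$, write $\xi_x=S^1(x)\xi$, so that $f=\psi_x^\dagger M\psi_x$. Call a pair of eigenvalues $(\lambda,\mu)$ *active* if $\lambda-\mu=\omega$. There are at most $K$ active pairs, and

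$$R^*:=R^*(\omega)=\max_{\rm active}\max\{\operatorname{tr}\Pi_\lambda,\operatorname{tr}\Pi_\mu\},\qquad c_\omega=\sum_{\rm active}\psi^\dagger\Pi_\lambda M\Pi_\mu\psi .$$

In particular, $\widetilde R(\omega)\le K(R^*)^2$. Thus $b\le K^{1/4}\sqrt{R^*}$, and the first claim follows from Theorem 1.

For the second claim, define the gain $\mathcal E=\mathcal L_{\rm null}-\mathcal L(\theta)$. The symbols $Q_1,Q_2,\dots$ denote fixed powers of $2nK$.

**Step 1: curvature near the initial point.** Let $\Pi$ project onto the sum of the eigenspaces that occur in active pairs. Put

$$\Gamma=\max_{\rm active}\max\big\{\|\Pi_\lambda\psi\|,\ \|\Pi_\mu\psi\|,\ \|\Pi_\lambda M\Pi_\mu\|\big\},$$

$$\eta=\|\Pi\psi\|+\|\Pi M\Pi\|+\big(\mathbb E_{\mathcal D}\|\Pi M\psi_x\|^2\big)^{1/2}.$$

Then $\Gamma\le\eta$ and $|c_\omega|\le K\Gamma^3$. We claim that

$$\eta^2+\|f\|_{L^2}\le c\,\Gamma\quad\Longrightarrow\quad h(\theta)\le-c\,\Gamma. \tag{B2}$$

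Take a unit vector $\xi=\Pi\xi$ and a Hermitian matrix $F=\Pi F\Pi$ with $\|F\|_2\le2$. Consider the geodesic $\psi\mapsto e^{sX}\psi$, $M\mapsto e^{-sY}Me^{sY}$, where

$$X=\xi\psi^\dagger-\psi\xi^\dagger,\qquad Y=\tfrac14[M,F].$$

Its speed is bounded by a constant. With $a=\psi^\dagger\xi=O(\eta)$, we have

$$\psi'=\xi-\bar a\psi,\qquad\psi''=(a-\bar a)\xi-(1-\bar a^2)\psi,\qquad M'=\tfrac12(F-MFM).$$

Every term of $M'$ and $M''$ begins with $\Pi$ or $M\Pi$ and ends with $\Pi$ or $\Pi M$. It follows that $\|f'\|_{L^2}=O(\eta)$ and, up to an $L^1$ error $O(\eta^2)$,

$$f''=2\xi_x^\dagger M\xi_x+2\operatorname{Re}\xi_x^\dagger F\psi_x-2f .$$

Therefore

$$\mathcal L''=-2\,\mathbb E_{\mathcal D}\big[y\big(\xi_x^\dagger M\xi_x+\operatorname{Re}\xi_x^\dagger F\psi_x\big)\big]+O(\eta^2+\|f\|_{L^2}).$$

We choose $\xi$ and $F$ according to the term that attains $\Gamma$.

- If $\Gamma=\|\Pi_\lambda M\Pi_\mu\|$, let $e,e'$ be the top left and right singular vectors. Take $\xi=(e+e^{i\phi}e')/\sqrt2$ and $F=0$.
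- If $\Gamma=\|\Pi_\mu\psi\|$, let $e'=\Pi_\mu\psi/\Gamma$. Take a unit vector $\xi$ in the range of $\Pi_\lambda$, and $F=e^{i\phi}\xi e'^\dagger+e^{-i\phi}e'\xi^\dagger$. The case $\Gamma=\|\Pi_\lambda\psi\|$ is symmetric.

In each case, the expression multiplying $y$ equals $\Gamma y$ plus a constant. The main term of $\mathcal L''$ is then $-\Gamma$, which proves (B2).

**Step 2: reaching an inverse polynomial gain.** We show that $\mathcal E\ge1/Q_5$ by time $Q_5/\sqrt{R^*}$. Let $\gamma_0=\sqrt{R^*}$. If $\gamma_0\ge1/Q_4$, with $Q_4$ chosen below, this is part 2 of Theorem 1. Assume that $\gamma_0<1/Q_4$.

At $\theta_0$, with the required probability,

$$\Gamma\ge\gamma_0/2,\qquad\eta\le C\sqrt K\gamma_0,\qquad\|f\|_{L^2}\le C/\sqrt d .$$

The first bound holds because, for the largest active eigenspace, $\|\Pi_\lambda\psi\|^2$ has mean $R^*$ and variance at most $R^*/d$. The second uses $\operatorname{tr}\Pi\le KR^*$ and the bound $\mathbb E\|\Pi M\Pi\|\le C\sqrt{\operatorname{tr}\Pi}$, which follows from (A5). The third is (A2).

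By (B2) and Lemma 2, the gain reaches a value $\gamma_1^3=\gamma_0^3/P\gg d^{-1/2}$ within time $Cn/\gamma_0$. Put $\gamma_k=2^{k-1}\gamma_1$, and let $t_k$ be the first time at which $\mathcal E\ge\gamma_k^3$. We prove by induction that

$$t_{k+1}-t_k\le Q_1/\gamma_k\qquad\text{whenever }\gamma_k\le1/Q_4 .$$

Consider a time between $t_k$ and $\min\{t_{k+1},t_k+Q_1/\gamma_k\}$. Applying (A6) to each stage separately, the distance from $\theta_0$ is at most

$$C\sum_{j\le k}\sqrt{(Q_1/\gamma_j)\,\gamma_j^3}\le Q_2\gamma_k .$$

Since $\eta$ is $C$-Lipschitz, we get $\Gamma\le\eta\le Q_3\gamma_k$. Moreover,

$$\tfrac12\gamma_k^3\le\mathcal E\le K\Gamma^3-\tfrac12\|f\|_{L^2}^2 .$$

Thus $\Gamma\ge\gamma_k/(2K)$ and $\|f\|_{L^2}\le\sqrt{2K}\,\Gamma^{3/2}$. For a sufficiently large $Q_4$, the hypothesis of (B2) holds, and $h\le-c\gamma_k/K$.

By Lemma 2, each window of length $CnK/\gamma_k$ increases the gain by $\gamma_k^3/(K^3P)$. The gain therefore reaches $8\gamma_k^3$ within time $K^4P/\gamma_k$. This bound does not depend on $Q_1,\dots,Q_4$, so a suitable choice of $Q_1$ closes the induction. Summing the geometric series of times proves the claim.

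**Step 3: completing the fit.** From now on, $\mathcal E\ge\delta:=1/(2Q_5)$. Let $\gamma=c\varepsilon\delta^2/K^3$. The loss is bounded, so by Lemma 2 the trajectory reaches, within a further time $P/\gamma^4$, a point with $\|\nabla\mathcal L\|\le\gamma$ and $h\ge-2\gamma$. It suffices to show that $\mathcal L\le\varepsilon/2$ there. Put

$$r=y-f,\qquad\kappa=\mathbb E_{\mathcal D}[rf],\qquad\Sigma=\mathbb E_{\mathcal D}[r\,\psi_x\psi_x^\dagger],\qquad Z=\tfrac12(M\Sigma+\Sigma M).$$

The gradient bound gives

$$\|[M,\Sigma]\|_2\le\gamma,\qquad\|\mathbb E_{\mathcal D}[rB]\psi-\kappa\psi\|\le\gamma. \tag{B3}$$

The matrix $Z$ commutes with $M$. Let $v$ be a common unit eigenvector, with $Mv=\sigma v$. Since $K<d/2$, there is a unit vector $w$ with $Mw=-\sigma w$ that is orthogonal to every $\Pi_\lambda\psi$. Rotating $M$ by an angle $s$ in the plane of $v$ and $w$ changes $f$ by $\sigma(\cos2s-1)|v^\dagger\psi_x|^2$. This geodesic has squared speed two, and along it $\mathcal L''=4v^\dagger Zv$. Hence $Z\succeq-\gamma I$.

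Since $\Sigma=MZ+\frac12M[M,\Sigma]$, we obtain $\pm\Sigma\preceq Z+3\gamma I$. For unit vectors $e,e'$, this implies

$$|e^\dagger\Sigma e'|^2\le(e^\dagger Ze+3\gamma)(e'^\dagger Ze'+3\gamma). \tag{B4}$$

Let $s_\lambda=\|\Pi_\lambda\psi\|$. As $|c_\omega|\ge\delta$, some active pair has $s_\lambda s_\mu\ge\delta/K$. For this pair, let $e_\lambda=\Pi_\lambda\psi/s_\lambda$ and $e_\mu=\Pi_\mu\psi/s_\mu$. The rank of $Z$ is at most $2K$, so (B3) gives

$$e_\lambda^\dagger Ze_\lambda\le\operatorname{Tr}(\Pi_\lambda Z)+2K\gamma=\operatorname{Re}\psi^\dagger\Pi_\lambda\mathbb E_{\mathcal D}[rB]\psi+2K\gamma\le\kappa s_\lambda^2+3K\gamma,$$

and likewise for $\mu$. Also, $|e_\lambda^\dagger\Sigma e_\mu|=s_\lambda s_\mu|\hat r(\omega)|$. Inserting these into (B4) yields $|\hat r(\omega)|\le\kappa+CK^3\gamma/\delta^2$. Finally,

$$2\mathcal L=\mathbb E_{\mathcal D}[ry]-\kappa\le|\hat r(\omega)|-\kappa\le\varepsilon .\qquad∎$$

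### B.4 Proof of Theorem 4

The flow first reduces the random low-frequency part of the initial function. We must show that this moves the parameters very little, even over an exponentially long time. This requires estimates whose errors are relative to each redundancy.

Let $N=nL$ and $\sigma_\nu=\widetilde R(\min\{|\nu|,\omega\})^{1/2}$. Write $a\lesssim a'$ if $a\le(2Nd^{\kappa_0})^Ca'$, with $C$ independent of $\kappa_0$. We take $\kappa_0$ small and $C_0$ large, so that every such factor below is at most $d^{1/100}$.

**Step 1: complex inputs.** For $|\nu|\le\omega$, choose $\tau$ with $\tanh\tau=\nu/N$. For $|\nu|>\omega$, use the value of $\tau$ belonging to $\operatorname{sgn}(\nu)\omega$. Put

$$\hat T_p(x)=T_p(x-i\tau)/\cosh^{n/2}\tau .$$

Then $\operatorname{tr}\hat T_p^\dagger\hat T_p=1$ and $\|\hat T_p\|\le d^{2\kappa_0}$. Define $\hat V_I$ and $\hat f$ by using $\hat T_p$ in place of $T_p$. Fourier inversion on the uniform grid of $2N+1$ points gives

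$$c_\nu=e^{-\tau\nu}\cosh^N\!\tau\cdot\frac1{2N+1}\sum_xe^{-i\nu x}\hat f(x),\qquad e^{-\tau\nu}\cosh^N\!\tau\le\sqrt{2N+1}\,\sigma_\nu . \tag{B5}$$

To check the inequality, note that $\widetilde R(\mu)e^{2\tau\mu}/\cosh^{2N}\tau$ is a shifted binomial law on $2N+1$ points. For $|\nu|\le\omega$, its mode is $\nu$. For $|\nu|>\omega$, the prefactor is smaller than at $\pm\omega$.

**Step 2: norms of the products.** Let $\mathcal N=1+\max\|\hat V_I(x)\|$, where the maximum is over intervals, grid points and the above values of $\tau$. We claim that $\mathbb E\mathcal N^{10}\lesssim1$.

Write $|V|=(\operatorname{tr}V^\dagger V)^{1/2}$. For a Haar unitary $A$, the ratio $|\hat TAV|^2/|V|^2$ is a convex combination of variables $\|\hat T\xi\|^2$, with each $\xi$ a uniform unit vector. Such a variable has mean one and variance at most $\|\hat T\|^4/d$, and it is bounded by $\|\hat T\|^2$. By Taylor's formula, its tenth moment is at most $1+100\|\hat T\|^{20}/d\le1+1/(2L)$. Jensen's inequality and induction give $\mathbb E|\hat V_I|^{20}\le2$ for one-sided $I$.

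For fixed $V_1,V_2$, Chevet's inequality [21] states that

$$\mathbb E\|V_2GV_1\|\le C\big(\|V_2\|\,|V_1|+|V_2|\,\|V_1\|\big)$$

for a Ginibre matrix $G$. By the equivalence of Gaussian moments and (A5), the same bound holds for $(\mathbb E_A\|V_2AV_1\|^{20})^{1/20}$. The two halves of a one-sided product are independent. Splitting in half repeatedly therefore gives

$$\big(\mathbb E\|\hat V_I\|^{20}\big)^{1/20}\le C^{\lceil\log_2L\rceil}d^{2\kappa_0}\lesssim1 .$$

For the other intervals, the norm is at most a product of two one-sided norms. The Cauchy–Schwarz inequality and a sum over the $\operatorname{poly}(N)$ terms in the maximum prove the claim.

Differentiating (A1) $k$ times cuts it into at most $k+1$ products $\hat V_I$. By (B5),

$$\|\nabla^kc_\nu\|\lesssim\mathcal N^{k+1}\sigma_\nu,\qquad k=0,1,2. \tag{B6}$$

Expanding in the differences $\Delta_p$ also shows that $\mathcal N$ at most doubles within distance $c/(\sqrt L\,\mathcal N)$.

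**Step 3: the low frequencies have nearly orthogonal gradients.** Let $g_a$ run over $c_0/\sigma_0$ and the functions $\sqrt2\operatorname{Re}c_\nu/\sigma_\nu$ and $\sqrt2\operatorname{Im}c_\nu/\sigma_\nu$ for $0<\nu<\omega$. Let $\sigma_a$ be the corresponding $\sigma_\nu$, and put $\mathcal K_{aa'}=\langle\nabla g_a,\nabla g_{a'}\rangle$.

The second Haar moments, applied one layer at a time as in [1], give

$$\mathbb Ef(x)f(x')=\frac1{d+1}\left(\frac{d^2|\operatorname{tr}S^1(x-x')|^2-1}{d^2-1}\right)^L .$$

The Fourier coefficients of $|\operatorname{tr}S^1|^2$ are nonnegative, and the constant one is at least $1/d$. Since $L\le d$, it follows that $\mathbb E|c_\nu|^2$ is within constant factors of $\widetilde R(\nu)/d$.

Replacing each $W^l$, for $l\le L$, by $S^l(x_0)W^l$ is a measure-preserving isometry that multiplies $c_\nu$ by $e^{i\nu x_0}$. Hence $\mathbb E\mathcal K$ is diagonal, and $c/d\le\mathbb Eg_a^2\le C/d$. Also, $\mathbb Eg_a=0$, because $g_a$ is odd in $M$.

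The Poincaré inequality applied to $g_a$ now gives $\mathbb E\mathcal K_{aa}\ge c$. Applied to $\mathcal K_{aa'}$, together with (B6), it gives $\operatorname{Var}\mathcal K_{aa'}\lesssim1/d$. With the required probability, at $\theta_0$ we thus have

$$\mathcal N\lesssim1,\qquad\sum_a|g_a|\lesssim d^{-1/2},\qquad\sum_{a,a'}|\mathcal K_{aa'}-\mathbb E\mathcal K_{aa'}|\lesssim d^{-1/2}.$$

By (B6), throughout the ball of radius $d^{-1/4}$ around $\theta_0$,

$$\mathcal K_{aa}-\sum_{a'\ne a}|\mathcal K_{aa'}|\ge c. \tag{B7}$$

**Step 4: the length of the trajectory.** The assumption on the target gives

$$\mathcal L=\tfrac12\sum_a\sigma_a^2g_a^2+\mathcal L_{\rm high},$$

where $\mathcal L_{\rm high}$ depends only on the coefficients with $|\nu|\ge\omega$. In the ball, (B6) gives $\|\nabla\mathcal L_{\rm high}\|\lesssim\sigma_\omega$ and $\|\nabla g_a\|\lesssim1$. Along the flow,

$$\dot g_a=-\sum_{a'}\mathcal K_{aa'}\sigma_{a'}^2g_{a'}-\langle\nabla g_a,\nabla\mathcal L_{\rm high}\rangle .$$

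By (B7), for almost every time before the trajectory leaves the ball,

$$\frac d{dt}\sum_a|g_a|+c\sum_a\sigma_a^2|g_a|\lesssim\sigma_\omega,\qquad\|\dot\theta\|\lesssim\sum_a\sigma_a^2|g_a|+\sigma_\omega .$$

Integrating, the length of the trajectory up to time $t$ is $\lesssim d^{-1/2}+t\sigma_\omega$. The kicks add $\lesssim(t+1)\zeta$, which is negligible because $\sigma_\omega\ge d^{-L}$.

For $t\le1/(\sqrt d\,\sigma_\omega)$, the length is therefore less than $d^{-1/4}/2$, and the trajectory stays in the ball. There, (B6) gives $|c_\nu|\le\sqrt d\,\sigma_\omega$ for all $|\nu|\ge\omega$. ∎
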